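\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\qed}{\hfill\rule{1.6mm}{1.6mm}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}
\title{A short proof of the sufficient stochastic maximum principle for
semi-Markov modulated jump-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\parskip6pt

\begin{abstract}
\noindent
Deshpande's sufficient maximum principle concerns a semi-Markov modulated
jump-diffusion with Lipschitz coefficients of linear growth, a concave terminal
reward and a concave maximized Hamiltonian. We prove it by showing that, path by
path, the gain from changing the control is bounded above by a local martingale.
The proof uses a comparison of two chords and one integration by parts, with no
separation theorem. It gives the theorem under the original integrability
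conditions for square-integrable adjoint processes, and without those conditions
if $E\sup_t\|p(t)\|^2<\infty$. The jump term of the printed Hamiltonian has to be
corrected to match the state equation. Two examples show that the statement fails
without this correction, and also if the original conditions are the only moment
assumptions on the adjoint processes.
\end{abstract}

\section{Introduction}

A sufficient stochastic maximum principle is a test for optimality. One solves a
backward equation along a candidate control and checks that the candidate maximizes
the Hamiltonian. Under concavity and integrability assumptions it is then optimal.
In Arrow's form of the test, which is the one considered here, concavity is required
of the Hamiltonian only after maximization over the control.

The method goes back to Bismut \cite{Bi}; see also Cadenillas and Karatzas \cite{CK}.
Framstad, {\O}ksendal and Sulem \cite{Fr} proved Arrow's form for jump-diffusions.
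Markov switching was treated by Donnelly \cite{Do} and by Zhang, Elliott and Siu
\cite{Zh}, and semi-Markov switching by Deshpande \cite[Theorem 4.1]{De}. A necessary
principle with semi-Markov switching was recently obtained by Dong, Song and Tang
\cite{DST}. The proofs in \cite{Do,De} follow \cite{Fr}, which is the closest earlier
argument. They expand the expected running and terminal gains separately, use
integrability conditions to remove each stochastic integral, and cancel terms. For
the sign of what remains they refer to \cite[pp.~83--84]{Fr}. There a separating
hyperplane provides a supergradient of the maximized Hamiltonian, and an auxiliary
maximization identifies it.

The proof given here keeps the classical integration by parts and simplifies the
rest. First, one line of inequalities replaces both the construction and the
identification of the supergradient. Second, the comparison is made along paths, so
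the terms of the Hamiltonian need not have expectations. Third, the resulting
inequality is itself a lower bound for the local martingale that appears in it.
When the adjoint process satisfies $E\sup_t\|p(t)\|^2<\infty$, Fatou's lemma
therefore ends the proof. No stochastic integral in the product formula has to be
shown to be a martingale, and no moment of the other three adjoint processes is used.

These devices are known in other settings. The tangent inequality is a form of the
lemma of Benveniste and Scheinkman \cite{BS}. That such results follow from one-sided
difference quotients, without separation, is shown by Milgrom and Segal
\cite[Corollary 3]{MS} and stressed by Oyama \cite{Oy}. The use of Fatou's lemma is
that of the budget constraint in portfolio theory \cite{KS}; compare also \cite{CK}.
For Hamiltonians that are jointly concave (or convex, for costs), Agram and
{\O}ksendal \cite[Theorem 7.19]{AO} localize the stochastic integrals, and Ding et
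al.\ \cite[Remark 4.2]{DL} obtain conditions of Donnelly's type from a priori
estimates.

Sections 2 and 3 fix the notation and the control problem. Section 4 contains the
theorem and its whole proof. Section 5 deduces the theorem of \cite{De}, with the
Hamiltonian matched to the state equation and the adjoint processes square
integrable. Section 6 shows that neither qualification can simply be omitted; it is
not needed for the proof.

\section{Mathematical Preliminaries}

The notation is as follows.\\
$A'$, $\mathrm{tr}(A)$: transpose and trace.\\
$\|\cdot\|$: the Euclidean norm of a vector or a matrix.\\
$\mathcal X$: a finite set of regimes.\\
$W$: an $r$-dimensional Brownian motion.\\
$N$: a Poisson random measure on $[0,T]\times\Gamma$ with intensity
$dt\,\nu(d\gamma)$, where $\nu=\lambda\pi$, $0<\lambda<\infty$, and $\pi$ is a
probability measure on a Borel set $\Gamma\subset\R^r$.\\
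$N_1$: a Poisson random measure on $[0,T]\times\R$ with intensity $dt\,dz$.\\
$\tilde N$, $\tilde N_1$: the compensated measures.

The noises $W,N,N_1$ are independent, and are Brownian or Poisson relative to a
filtration satisfying the usual conditions. The semi-Markov process
$\theta(t)\in\mathcal X$ and the time $Y(t)$ since its last jump are driven by $N_1$
as in \cite{GG,De}. We use only that $(\theta,Y)$ is adapted and c\`adl\`ag. Inside
stochastic integrals, c\`adl\`ag processes stand for their left limits. Inside
$dt$-integrals this makes no difference.

We need two textbook facts \cite[Chapter II]{IW}, \cite[Chapter II]{Pr}.

\noindent{\bf (F1)} The integral of a predictable process against $W$, $\tilde N$ or
$\tilde N_1$ is a local martingale if the square of the integrand has an a.s.\ finite
integral against $dt$, $dt\,\nu(d\gamma)$ or $dt\,dz$, respectively. It is a
martingale if that integral has finite mean. For $\tilde N$, both statements also
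hold with the absolute value in place of the square.

\noindent{\bf (F2)} Let $U,V$ be $\R^r$-valued sums of a $dt$-integral and such
stochastic integrals, with a.s.\ square-integrable integrands $(c,k,l)$ and
$(\bar c,\bar k,0)$ against $(W,\tilde N,\tilde N_1)$. Then
\[
d(U'V)=U'dV+V'dU+\mathrm{tr}(\bar c'c)\,dt+\int_\Gamma\bar k'k\,N(dt,d\gamma).
\]
There is no cross term in $l$, because $N$ and $N_1$ have no common jump times.

\section{The control problem}

A control is a predictable process $u$ with values in a closed set
$\mathcal U\subset\R^r$. Its state $X=X^u$ starts at a fixed point of $\R^r$ and solves
\begin{equation}\label{state}
dX=\beta(t,X,u,\theta)\,dt+\sigma(t,X,u,\theta)\,dW
+\int_\Gamma g(t,X,u,\theta,\gamma)\,\tilde N(dt,d\gamma).
\end{equation}
An equation with drift $b$ and uncompensated jumps is the case
$\beta=b+\int_\Gamma g\,d\nu$.

\noindent{\bf Assumption (A1)} {\it The coefficients are measurable. Uniformly in the
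time, the control value and the regime, the map $x\mapsto(\beta,\sigma,g)$ into
$\R^r\times\R^{r\times r}\times L^2(\nu;\R^r)$ is Lipschitz and has norm at most
$C(1+\|x\|)$.}

Under (A1), the standard existence theorem (see \cite[Section 3]{Ku}) gives a unique
c\`adl\`ag solution of (\ref{state}). By the inequalities of Doob and Gronwall it
satisfies
\begin{equation}\label{moment}
E\sup_{t\le T}\|X^u(t)\|^2<\infty .
\end{equation}
The reward and its mean are
\[
\Phi(u)=\int_0^T f_1(t,X,u,\theta,Y)\,dt+f_2(X(T),\theta(T),Y(T)),
\qquad J(u)=E\,\Phi(u).
\]
Here $f_1$ is continuous, and $f_2$ is measurable, and concave and differentiable in
$x$. A control belongs to the admissible class $\mathcal A(T)$ if $\int_0^T|f_1|\,dt$
and $f_2^+$, evaluated along it, have finite means. It is optimal if it maximizes $J$
over $\mathcal A(T)$.

For $p\in\R^r$, $q\in\R^{r\times r}$ and $\eta\in L^2(\nu;\R^r)$, the Hamiltonian is
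\begin{equation}\label{ham}
\mathcal H(t,x,u,i,y,p,q,\eta)=f_1+\beta'p+\mathrm{tr}(\sigma'q)
+\int_\Gamma g'\eta\,d\nu .
\end{equation}
As in \cite{De}, it is taken to be differentiable in $x$. The adjoint equation along
$(X,u)$ is
\begin{equation}\label{adj}
\begin{split}
dp&=-\nabla_x\mathcal H(t,X,u,\theta,Y,p,q,\eta)\,dt+q\,dW
+\int_\Gamma\eta\,\tilde N(dt,d\gamma)+\int_\R\tilde\eta\,\tilde N_1(dt,dz),\\
p(T)&=\nabla_xf_2(X(T),\theta(T),Y(T)).
\end{split}
\end{equation}
A solution consists of an adapted c\`adl\`ag process $p$ and predictable processes
$q,\eta,\tilde\eta$ such that, almost surely, the drift is integrable and
$q,\eta,\tilde\eta$ are square integrable as in (F1). This definition includes no
moment condition and no uniqueness.

\section{Sufficient Stochastic Maximum principle}

Let $\hat u\in\mathcal A(T)$ be a candidate with state $\hat X$, and let
$(p,q,\eta,\tilde\eta)$ solve (\ref{adj}) along $(\hat X,\hat u)$. Put
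\[
h(t,x,v)=\mathcal H\big(t,x,v,\theta(t),Y(t),p(t),q(t),\eta(t,\cdot)\big),
\qquad \hat h(t,x)=\sup_{v\in\mathcal U}h(t,x,v).
\]
For another control $u$, put $D=X^u-\hat X$. For $\varphi=\beta,\sigma,g,f_1,h$, let
$\delta\varphi$ be the value of $\varphi$ along $(X^u,u)$ minus its value along
$(\hat X,\hat u)$.

\noindent{\bf Theorem 4.1} (Sufficient maximum principle) {\it In the setting of
Section 3, suppose that for almost every $(t,\omega)$
\begin{enumerate}
\item $h(t,\hat X(t),\hat u(t))=\hat h(t,\hat X(t))$;
\item $\hat h(t,\cdot)$ is finite and concave on $\R^r$.
\end{enumerate}
Then $\hat u$ is optimal, provided that one of the following holds.
\begin{enumerate}
\item[\rm(I)] $E\sup_{t\le T}\|p(t)\|^2<\infty$.
\item[\rm(II)] For every $u\in\mathcal A(T)$,
\begin{gather}
E\int_0^T\Big(\|\delta\sigma'p\|^2+\|q'D\|^2+\int_\Gamma|D'\eta|^2d\nu
+\int_\R|D'\tilde\eta|^2dz\Big)dt<\infty,\label{four}\\
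E\int_0^T\!\!\int_\Gamma|(p+\eta)'\delta g|\,d\nu\,dt<\infty.\label{fifth}
\end{gather}
\end{enumerate}}

\noindent{\it Proof}~~Fix $u\in\mathcal A(T)$. Take $(t,\omega)$ at which 1 and 2 hold,
and omit $t$ from the notation. For $\varepsilon>0$,
\[
\delta h\;\le\;\hat h(\hat X+D)-\hat h(\hat X)
\;\le\;\frac{\hat h(\hat X)-\hat h(\hat X-\varepsilon D)}{\varepsilon}
\;\le\;\frac{h(\hat X,\hat u)-h(\hat X-\varepsilon D,\hat u)}{\varepsilon}.
\]
The middle inequality compares the slopes of adjacent chords of a concave function.
The outer two hold because $h\le\hat h$, with equality at $(\hat X,\hat u)$. Letting
$\varepsilon\downarrow0$ gives
\begin{equation}\label{tangent}
\delta h\le D'\nabla_xh(\hat X,\hat u).
\end{equation}

By (F2) and the definition (\ref{ham}) of the Hamiltonian,
\[
\delta f_1\,dt+d(p'D)=\big(\delta h-D'\nabla_xh(\hat X,\hat u)\big)\,dt+dL,
\]
where $L(0)=0$ and
\[
dL=(p'\delta\sigma+D'q)\,dW
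+\int_\Gamma\big(D'\eta+(p+\eta)'\delta g\big)\tilde N(dt,d\gamma)
+\int_\R D'\tilde\eta\,\tilde N_1(dt,dz).
\]
By (F1), $L$ is a local martingale: $p$ and $D$ have bounded paths, and
$\eta'\delta g$ is a.s.\ integrable by the Cauchy--Schwarz inequality. Since $D(0)=0$,
(\ref{tangent}) yields
\begin{equation}\label{key}
\int_0^t\delta f_1\,ds+p(t)'D(t)\le L(t),\qquad 0\le t\le T .
\end{equation}
As $f_2$ is concave with gradient $p(T)$ at $\hat X(T)$, the terminal gain is at most
$p(T)'D(T)$. Hence
\[
\Phi(u)\le\Phi(\hat u)+L(T)\quad\text{a.s.}
\]

Under (II), $L$ is a martingale by (F1). Under (I), (\ref{key}) bounds $L$ from below
by $-\int_0^T|\delta f_1|\,dt-\sup_t\|p\|\,\sup_t\|D\|$, which is integrable by
admissibility and (\ref{moment}), so Fatou's lemma applies along a localizing
sequence. In both cases $L(T)$ is integrable and $E\,L(T)\le0$. Thus
$J(u)\le J(\hat u)$.\qed

\noindent{\bf Remark 4.1}~~The proof treats one competitor at a time, so
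$\mathcal A(T)$ may be replaced by any subclass containing $\hat u$, such as the
controls with the path regularity required in \cite{De}. Likewise, the supremum
defining $\hat h$ may be taken over the values of admissible controls, as it is
written in \cite{De}. We used the bound $h\le\hat h$ only at $v=u(t)$ and
$v=\hat u(t)$.

\section{Connection to the original statement}

The hypotheses of \cite[Theorem 4.1]{De} are conditions 1 and 2 and four
integrability conditions, which are the four terms of (\ref{four}). Two points in
that formulation need attention.

\noindent{\bf The Hamiltonian.}~~The state equation \cite[(3.1)]{De} has drift $b$ and
uncompensated jumps, so it is (\ref{state}) with $\beta=b+\lambda\int_\Gamma g\,d\pi$.
The Hamiltonian \cite[(3.4)]{De}, and the dynamics actually substituted in the proof
there, correspond instead to $\lambda=1$ and $\beta=b-\int_\Gamma g\,d\pi$. Since $\nu$
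is finite, both choices of $\beta$ satisfy (A1) when $b,\sigma,g$ do. Theorem 4.1
therefore covers the printed state equation with its matching Hamiltonian, and the
printed Hamiltonian with its matching state equation. Mixing the two gives a false
statement (Example 6.1). We have also kept $\eta$ under the integral sign, as in the
proof in \cite{De}, and written $q\,dW$ for $q'dW$, as the term
$\mathrm{tr}(\sigma'q)$ requires.

\noindent{\bf The class of adjoint solutions.}~~In \cite{De} the adjoint equation is
assumed to have a unique solution, but no class of processes is named. The proof there
treats all compensated jump integrals as martingales, including those containing
$\delta g$. Condition (\ref{fifth}) makes this explicit. In the customary
square-integrable class it is automatic, and we obtain the theorem with exactly the
four original conditions.

\noindent{\bf Corollary 5.1} (Deshpande's theorem) {\it In the setting of Section 3,
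let the adjoint solution satisfy
$E\int_0^T(\|p\|^2+\int_\Gamma\|\eta\|^2d\nu)\,dt<\infty$. If conditions 1 and 2 hold,
and (\ref{four}) holds for every $u\in\mathcal A(T)$, then $\hat u$ is optimal.}

\noindent{\it Proof}~~By (A1) and (\ref{moment}),
$E\int_0^T\int_\Gamma\|\delta g\|^2d\nu\,dt<\infty$. The Cauchy--Schwarz inequality
gives (\ref{fifth}), so (II) holds.\qed

If $g=0$, then (\ref{fifth}) is trivial and (\ref{four}) is the only integrability
condition needed. With jumps, (\ref{four}) alone is not enough (Example 6.2).

\section{Examples}

In both examples $r=2$, $T=2$, $X(0)=0$ and $\sigma=0$. The set $\Gamma$ is a single
point and $\lambda=1$, so $N$ is a standard Poisson process. We identify
$\mathcal U=[0,1]\times\{0\}$ with $[0,1]$ and write $e_1=(1,0)'$. Nothing depends on
the regime, and we take $q=0$ and $\tilde\eta=0$. The candidate is $\hat u=0$.

\noindent{\bf Example 6.1} (The printed Hamiltonian)~~Let $dX=ue_1\,dN$, so that $b=0$
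and $g=ue_1$. Let $f_1=0$ and $f_2=x_1$. The Hamiltonian \cite[(3.4)]{De} is
$u(\eta_1-p_1)$. The adjoint equation has the bounded solution $p=e_1$, $\eta=0$,
along which this Hamiltonian equals $-u$. Thus $\hat u=0$ satisfies conditions 1, 2
and (\ref{four}). However, $J(u)=E\int_0^2u\,dt$, so $\hat u$ is the worst control. The
Hamiltonian (\ref{ham}) equals $+u$ and selects $u=1$.

\noindent{\bf Example 6.2} (No moment condition beyond (\ref{four}))~~Let $S$ be the
matrix that exchanges the two coordinates, and take
\[
g=1_{\{t>1\}}(S-I)x,\qquad\beta=(1-t)^+ue_1+g,\qquad f_1=(1-t)^+u,\qquad f_2=0 .
\]
Then $J(0)=0<\frac12=J(1)$, so $\hat u$ is not optimal. After time $1$ the state is
constant between jumps, and each jump exchanges its coordinates. Hence $\hat X=0$, and
$D(t)$ is a multiple of $e(t)$, where $e(t)=e_1$ for $t\le1$ and
$e(t)=S^{N(t)-N(1)}e_1$ for $t>1$. The Hamiltonian (\ref{ham}) is
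\begin{equation}\label{exham}
(1-t)^+u\,(1+p_1)+1_{\{t>1\}}\,x'(S-I)(p+\eta).
\end{equation}

On $[0,1]$ put $p=-e_1$ and $\eta=0$. On $(1,2]$ the adjoint equation requires
$\dot p=p-S(p+\eta)$ between jumps, $\Delta p=\eta$ at jumps, and $p(2)=0$. For any
polynomial $\kappa(t)$, substitution shows that the equation between jumps is solved by
\begin{equation}\label{exsol}
p=(\kappa-\dot\kappa)\,e+\kappa\,Se,\qquad\eta=(\ddot\kappa-2\dot\kappa)\,Se(t-).
\end{equation}
At $s=1$, and again at each jump time $s\in(1,2)$, choose the polynomial $\kappa$ of
degree at most three such that (\ref{exsol}) gives the current value $p(s)$ and
$\kappa(2)=\dot\kappa(2)=0$. Use it until the next jump, at which $\eta$ is added to
$p$. There are a.s.\ finitely many jumps and none at time $2$. So $p(2)=0$, and $\eta$
is adapted and left continuous with bounded paths. This defines a solution of
(\ref{adj}).

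Along this solution the first term of (\ref{exham}) vanishes and the second is linear
in $x$, so conditions 1 and 2 hold. Since $e'Se=0$, we have $D'\eta=0$ outside the jump
times. The expectation in (\ref{four}) is therefore zero for every control, although
$\hat u$ is not optimal. By Corollary 5.1 this adjoint solution is not square
integrable. The equation also has the square-integrable solution zero, for which
condition 1 fails at $\hat u$.

\begin{thebibliography}{99}
\bibitem{AO} Agram, N., and {\O}ksendal, B. 2019. Introduction to white noise,
Hida-Malliavin calculus and applications. arXiv:1903.02936.
\bibitem{BS} Benveniste, L.M., and Scheinkman, J.A. 1979. On the differentiability of
the value function in dynamic models of economics. \textit{Econometrica} 47(3): 727--732.
\bibitem{Bi} Bismut, J.-M. 1973. Conjugate convex functions in optimal stochastic
control. \textit{J. Math. Anal. Appl.} 44(2): 384--404.
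\bibitem{CK} Cadenillas, A., and Karatzas, I. 1995. The stochastic maximum principle for
linear, convex optimal control with random coefficients. \textit{SIAM J. Control Optim.}
33(2): 590--624.
\bibitem{De} Deshpande, A. 2014. Sufficient stochastic maximum principle for the optimal
control of semi-Markov modulated jump-diffusion with application to financial
optimization. \textit{Stochastic Anal. Appl.} 32. Statements and equation numbers are
cited from arXiv:1407.3256.
\bibitem{DL} Ding, K., Li, X., Lv, S., and Zhang, X. 2025. An infinite horizon sufficient
stochastic maximum principle for regime switching diffusions and applications.
arXiv:2506.11523.
\bibitem{DST} Dong, H., Song, Y., and Tang, C. 2026. A necessary stochastic maximum
principle for coupled forward-backward stochastic differential equations with
semi-Markovian switching. arXiv:2612.23616.
\bibitem{Do} Donnelly, C. 2011. Sufficient stochastic maximum principle in a
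regime-switching diffusion model. \textit{Appl. Math. Optim.} 64(2): 155--169.
\bibitem{Fr} Framstad, N.C., {\O}ksendal, B., and Sulem, A. 2004. Sufficient stochastic
maximum principle for the optimal control of jump diffusions and applications to
finance. \textit{J. Optim. Theory Appl.} 121(1): 77--98.
\bibitem{GG} Ghosh, M.K., and Goswami, A. 2009. Risk minimizing option pricing in a
semi-Markov modulated market. \textit{SIAM J. Control Optim.} 48(3): 1519--1541.
\bibitem{IW} Ikeda, N., and Watanabe, S. 1981. \textit{Stochastic Differential Equations
and Diffusion Processes}. North-Holland, Amsterdam.
\bibitem{KS} Karatzas, I., and Shreve, S. 1998. \textit{Methods of Mathematical Finance}.
Springer, New York.
\bibitem{Ku} Kunita, H. 2004. Stochastic differential equations based on L\'evy processes
and stochastic flows of diffeomorphisms. In \textit{Real and Stochastic Analysis},
Birkh\"auser, Boston, 305--373.
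\bibitem{MS} Milgrom, P., and Segal, I. 2002. Envelope theorems for arbitrary choice
sets. \textit{Econometrica} 70(2): 583--601.
\bibitem{Oy} Oyama, D. 2013. On the differentiability of the value function. Lecture
notes, University of Tokyo.
\bibitem{Pr} Protter, P.E. 2005. \textit{Stochastic Integration and Differential
Equations}, second edition. Springer, Berlin.
\bibitem{Zh} Zhang, X., Elliott, R.J., and Siu, T.K. 2012. A stochastic maximum principle
for a Markov regime-switching jump-diffusion model and its application to finance.
\textit{SIAM J. Control Optim.} 50(2): 964--990.
\end{thebibliography}
\end{document}
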